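# Which Data Should Come First? Memory Lower Bounds for Learning from Labeled and Unlabeled Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-supervised learner can use its unlabeled data first, to narrow down the candidate rules, or its labeled data first, to get a starting point for bootstrapping. Balcan and Blum obtained their best bounds with the first strategy and asked how the two are related. Either can imitate the other by storing the examples that arrive too early. We show that in the worst case this is nearly optimal in both directions, already for their problem of learning a linear separator in $\mathbb R^n$ from pairs of points that share a label.

On one family of instances, a labeled-first learner succeeds with $O(n)$ bits of memory and $m_u$ unlabeled pairs. To reach a small constant error, an unlabeled-first learner must retain $\Omega(m_u n)$ bits or use $\Omega(n)$ labels. Our main result is the converse. On a second family, an unlabeled-first learner succeeds with $O(n)$ bits and $m_l$ labels, where $m_l$ can be as large as $n^{1-o(1)}$. To beat random guessing by a constant, a labeled-first learner must retain $m_l n^{1-o(1)}$ bits or use $n^{1-o(1)}$ labels. The targets in this family are decision lists, with no margin guarantee. Both lower bounds are unconditional and allow arbitrary hypotheses. The only memory they restrict is what passes from the first phase to the second.

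## 1 Introduction

Balcan and Blum [3] proposed a PAC-style model in which unlabeled data helps because the target is *compatible* with the data distribution. In one of their central examples, the target is a linear separator in $\mathbb R^n$ and each example is a pair of points on the same side of it. Unlabeled pairs rule out the separators that cut them, and a few labels may then suffice to choose among those that remain. There are two natural ways to organize such a learner.

**Strategy 1 (unlabeled data first):** Use the unlabeled data to find a small set of representative compatible hypotheses, and then use the labels to select one. The $\epsilon$-cover bound of [3, Theorem 7] and the single-label algorithm of [3, Theorem 4] work this way. Learning a representation before seeing the task is similar.

**Strategy 2 (labeled data first):** Use the labels to form an initial guess, and then improve it using the unlabeled data. Co-training [5] works this way.

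The conclusion of [3] asks how these strategies compare. If storage is free then order does not matter, since a learner can save whatever it sees first. But part of the appeal of each strategy is that its first phase condenses the data, into a short list of rules in one case and an initial predictor in the other. We therefore ask how many bits must pass from the first phase to the second.

We find that neither strategy subsumes the other.

- An unlabeled-first learner may have to retain as many bits as there are in the whole unlabeled sample of a labeled-first learner, up to a constant factor. In particular, the list of representatives used in [3] cannot in general be replaced by a substantially smaller summary of any kind.

- A labeled-first learner may have to retain as many bits as there are in the whole labeled sample of an unlabeled-first learner, up to a factor $n^{o(1)}$. This can be $n^{2-o(1)}$ bits, although the target takes only $O(n)$ bits to describe. Additional labels do not help until there are almost enough to dispense with unlabeled data.

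- There are problems on which both orders fail, while a learner that returns to the labeled data after reading the unlabeled data succeeds with linear memory.

The second statement is the difficult one. A natural attempt is to use $k$ subproblems, each decided by one unknown coordinate, so that the learner has to remember a whole example from each. This runs into two obstacles. First, putting the subproblems on disjoint coordinates, so that the target is linear, shrinks each example to $n/k$ bits. Second, $O(\log n)$ labels per subproblem reveal its coordinate. We overcome both by fitting $N$ subproblems, each with $N$ candidate coordinates, into dimension $N^{1+o(1)}$. The relevant coordinates are strongly dependent, but we show that they stay hidden from $N^{1-o(1)}$ labeled examples.

**Relationship to earlier work.** Lower bounds for semi-supervised learning, such as [2, 15, 16], give the learner both kinds of data at once. We know of no earlier memory separation between the two orders.

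For supervised learning, quadratic memory bounds are known for parities [18] and for linear separators in worst-case streams [12]. Memory bounds are also known for sequences of tasks [10]. The closest work concerns memorization of training data [8, 9, 14]. In particular, Brown, Bun and Smith [9] show that a streaming learner with a near-minimal sample can be forced to use memory comparable to the size of that sample. For linear classifiers over degree-two features, their bound is about the number of features, and it decreases in inverse proportion to the sample size. Our model is different, so the results are not formally comparable. Our bound exceeds the number of features by a factor of up to $n^{1-o(1)}$, and it does not decrease as the number of labels grows to $n^{1-o(1)}$.

Several ingredients are borrowed. The lower bound in Section 3 is the usual one-way argument for the index function (see [17]), and Lemma 1(a) is a form of Shearer's inequality [11]. The use of squared norms in Lemma 2 is in the spirit of Behrend [4] and Strassen [19]. Controlling a likelihood ratio through overlaps of independent copies is familiar from directed polymers [7, 13], and from the use of unpredictable paths [6] in detection problems [1].

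**Outline of results.** Section 2 defines the model and records the simulation by storage (Theorem 1). Section 3 gives the simpler separation, against unlabeled-first learners (Theorem 2). Section 4 proves the main result, against labeled-first learners (Theorem 3). Section 5 combines the two.

## 2 A Formal Framework

Labels are $\pm1$, logarithms are base 2, and information is measured in bits. An *instance* consists of a finitely supported distribution $D$ on pairs $(x,x')$ of points in $\mathbb R^n$, and a target $c^*(x)=\operatorname{sign}(w\cdot x)$ that is *fully compatible* with $D$. This means that the hyperplane contains no point of the support and separates no pair in the support.

An unlabeled example is a pair drawn from $D$. A labeled example is such a pair together with its common label. A hypothesis is any function $h:\mathbb R^n\to\{\pm1\}$, and $\operatorname{err}(h)=\Pr_{(x,x')\sim D}[h(x)\ne c^*(x)]$. Learners know the family from which the instance comes.

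Our upper bounds use the following restrictive model.

**Definition 1** *A streaming learner with memory $s$ reads each example once, spends $\operatorname{poly}(n)$ time on it, and keeps at most $s$ bits between examples. Its final memory state specifies its hypothesis.*

Our lower bounds apply to a much more permissive one.

**Definition 2** *A two-phase learner with an $s$-bit summary and $m$ labels uses a sample $S$ of $m$ labeled examples in one of two ways.*

- *An unlabeled-first learner computes $T\in\{0,1\}^s$ from $D$, and then computes $h$ from $(T,S)$.*
- *A labeled-first learner computes $T\in\{0,1\}^s$ from $S$, and then computes $h$ from $(T,D)$.*

*Both phases have unlimited time and working space, and they may share random bits.*

The unlabeled phase sees $D$ itself, so it can simulate any number of unlabeled examples. Definition 2 therefore includes every streaming learner that reads all data of one kind before any of the other.

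**Theorem 1** *Suppose that an example can be stored in $B$ bits. Consider a streaming learner with memory $s$ that uses $m_l$ labeled and $m_u$ unlabeled examples. If it reads the labeled examples first, it can be simulated in the opposite order with memory $s+O(m_uB)$. If it reads the unlabeled examples first, it can be simulated in the opposite order with memory $s+O(m_lB)$.*

**Proof:** Store the examples that now arrive first, run the learner on the others, and then replay the stored ones. ∎

All examples in our constructions can be encoded with $B=O(n)$ bits. Thus the costs to be matched are $m_un$ and $m_ln$.

In each lower bound we draw the instance at random and bound the expected error. By averaging, we may fix the learner's random bits, and the bound then holds for the original learner on some instance of the family. We use two standard facts.

**Lemma 1** *Let $X_1,\dots,X_r$ be independent finite random variables, and let $Y$ be jointly distributed with them.*

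*(a) Put $J_i=I(X_i;Y\mid X_1,\dots,X_{i-1})$. Then $\sum_iJ_i=I(X;Y)$, and $I(X_A;Y)\le\sum_{i\in A}J_i$ for every set $A$ of indices.*

*(b) If the $X_i$ are uniform signs, then any randomized guess of $X$ from $Y$ is wrong on an expected fraction at least $\frac12-\sqrt{I(X;Y)\ln 2/(2r)}$ of the coordinates.*

**Proof:** The equality in (a) is the chain rule. Let $X_{A,<i}$ denote the variables of $A$ that precede $X_i$. By the chain rule and independence,
$$I(X_A;Y)=\sum_{i\in A}I(X_i;Y,X_{A,<i})\le\sum_{i\in A}I(X_i;Y,X_1,\dots,X_{i-1})=\sum_{i\in A}J_i .$$
In particular $\sum_i I(X_i;Y)\le I(X;Y)$. For (b), data processing and Pinsker's inequality show that $X_i$ is guessed correctly with probability at most $\frac12+\sqrt{I(X_i;Y)\ln2/2}$. Now average over $i$ and use concavity. ∎

## 3 Unlabeled data first: a cover that cannot be compressed

We begin with the simpler direction, in which the compatible separators form a lookup table.

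**Theorem 2** *Let $n\ge 7$, let $\ell$ be an integer with $\log n\le\ell\le(n-1)/2$, and put $p=2^\ell$. There is a family of instances in $\mathbb R^n$ with the following properties.*

*(i) For each distribution in the family, the fully compatible separators induce exactly $2p$ labelings of the support.*

*(ii) A streaming learner with memory $O(n)$, reading $O(\ell\log\ell)$ labeled and then $22p$ unlabeled examples, has error zero with probability at least $0.99$.*

*(iii) Every unlabeled-first learner with an $s$-bit summary and $m$ labels has, on some instance,*
$$\mathbf E[\operatorname{err}(h)]\ \ge\ \frac18-\frac14\sqrt{\frac{s/p+2m}{n}} .$$

**Proof:** Divide the coordinates into a coordinate $0$, then $\ell$ *key* coordinates, and then $q=n-1-\ell$ *value* coordinates. Write $e_i$ for the standard basis vectors. Given a table $\tau:\{\pm1\}^\ell\to\{\pm1\}^q$, define for each key $\kappa\in\{\pm1\}^\ell$
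$$w_\kappa=(1,\ \kappa,\ \tau(\kappa)),\qquad v_\kappa=(q\ell-q+1,\ -q\kappa,\ \tau(\kappa)).$$
For sign vectors $\kappa'$ and $\nu$ we have
$$(1,\kappa',\nu)\cdot v_\kappa=q(\ell-\kappa\cdot\kappa')+(\tau(\kappa)\cdot\nu-q)+1. \tag{1}$$
This is at most $-1$ if $\kappa'=\kappa$ and $\nu\neq\tau(\kappa)$. Otherwise it is at least $1$.

The distribution $D_\tau$ chooses one of the following four types uniformly, and then a uniform pair of that type.

1. $(e_i,2e_i)$, for a key coordinate $i$.
2. $(e_i,2e_i)$, for a value coordinate $i$.
3. For a coordinate $i\ne0$, one of the two pairs $(e_0,\ (n^2+1)e_0\pm n^2e_i)$, or the pair $(n^2e_i+(n^2-1)e_0,\ n^2e_i-(n^2-1)e_0)$.
4. $(e_0,v_\kappa)$, for a key $\kappa$.

Every $w_\kappa$ is fully compatible with $D_\tau$, by inspection and (1). The family consists of all instances $(D_\tau,w_\kappa)$.

For (i), let $w$ be fully compatible. After scaling and possibly negating it, assume $w_0=1$. Pairs of type 3 force $\big||w_i|-1\big|<n^{-2}$ for all $i\neq 0$. Round $w$ to a sign vector $(1,\kappa,\nu)$. This changes $w\cdot v_\kappa$ by at most $q(\ell+1)/n^2<1$. Since $w\cdot v_\kappa>0$, equation (1) gives $\nu=\tau(\kappa)$. Each support point has the same label as some fixed $e_i$ under every fully compatible separator, so $w$ and $w_\kappa$ agree on the support.

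For (ii), a labeled pair of type 1 reveals one bit of the target's key $\kappa$. After $\lceil4\ell\ln(200\ell)\rceil$ labels, all of $\kappa$ is known except with probability $0.005$. The learner then waits for the unlabeled pair $(e_0,v_\kappa)$, which reveals $\tau(\kappa)$. This pair fails to appear with probability at most $e^{-22/4}<0.005$.

For (iii), choose $\tau$ and $\kappa$ uniformly. Let $R$ record the types and indices chosen in drawing the labeled sample, so that $R$ is independent of $(\tau,\kappa)$. Let $U$ list the table rows that occur in the sample's pairs of type 4. Then $(R,U)$ determines the points of the sample.

Given $R$, the pair $(T,U)$ is a function of $\tau$ with at most $s+mq$ bits. Apply Lemma 1(a) to the $p$ independent rows of $\tau$, and average over $\kappa$. Since $q\le p$, we get
$$I(\tau(\kappa);T,U\mid R,\kappa)\le (s+mq)/p\le s/p+m .$$
The labels add at most $m$ bits, and $\tau(\kappa)$ is independent of $(R,\kappa)$. Hence the second phase has at most $s/p+2m$ bits of information about $\tau(\kappa)$.

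The values $h(e_i)$ on the value coordinates form a guess of $\tau(\kappa)$, and type 2 has probability $1/4$. The bound follows from Lemma 1(b), because $\ln2/(2q)\le1/n$. ∎

So expected error $1/16$ requires either $m\ge n/64$ labels or $s\ge pn/32$ bits. Up to constants, the first is what a supervised learner needs. The second is both the cost of listing all compatible rules and the cost of storing the $22p$ unlabeled pairs. For example, with $p\approx n^{100}$, about $\log n\log\log n$ labels and $O(n)$ bits suffice in one order. With that many labels, the other order needs $\Omega(n^{101})$ bits.

## 4 Labeled data first: a sample that cannot be compressed

We now turn to the main result. Put
$$\lambda=2^{13(\log n)^{2/3}}=n^{o(1)} .$$

**Theorem 3** *Let $n$ be sufficiently large, and let $k\le n/\lambda$ be a power of two. There is a family of instances with points in $\{-1,0,1\}^n$ that has the following properties.*

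*(i) The two points of a pair are i.i.d. given one of $2k$ hidden states. The fully compatible separators induce exactly $2^k$ labelings of the support.*

*(ii) A streaming learner with memory $O(n)$, reading $\operatorname{poly}(n)$ unlabeled and then $\lceil k\ln(300k)\rceil$ labeled examples, has error zero with probability at least $0.99$.*

*(iii) Every labeled-first learner with at most $n/\lambda$ labels and a summary of at most $kn/\lambda$ bits has expected error at least $\frac12-o(1)$ on some instance. The $o(1)$ term depends only on $n$.*

Both thresholds in (iii) are tight up to factors $n^{o(1)}$. By Theorem 1, $O(kn\log(2k))$ bits suffice with the number of labels in (ii). Also, the targets below have $O(n)$-bit descriptions. By Occam's razor, $O(n)$ labels therefore give any fixed constant error with an $O(n)$-bit summary.

### 4.1 Many pointers in one linear separator

Let $d$ be the largest integer with $2^{d^3+4d^2}\le n$, and define
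$$\Sigma=\{0,\dots,2^d-1\}^d,\qquad K=|\Sigma|=2^{d^2},\qquad N=K^d .$$
For $d\ge12$ we have $(d+1)^3+4(d+1)^2\le d^3+8d^2$. Also $\lambda\ge K^{13}$. Hence, for large $n$,
$$K^4N\le n\le K^8N\qquad\text{and}\qquad n/\lambda\le N/K^5. \tag{2}$$

We use two copies of $\Sigma^d$, whose elements we call *addresses* $t=(t_1,\dots,t_d)$ and *slots* $u=(u_1,\dots,u_d)$. Each $t_i$ and $u_i$ is itself an integer vector. Let
$$\Gamma=\{0,\dots,2^{d+1}-1\}^d\times\{0,\dots,8^d-1\}.$$
Since $|\Gamma^d|=K^4N\le n$, we can index coordinates by $\Gamma^d$ and set any remaining coordinates to zero. An address and a slot determine the coordinate
$$\gamma(t,u)=\big((t_i+u_i,\ \|u_i\|^2)\big)_{i=1}^d .$$
For fixed $t$, different slots give different coordinates.

A *row* $b$ assigns a sign $b(u)$ to each slot. The point $x(t,b)$ has entry $b(u)$ in coordinate $\gamma(t,u)$, for every $u$, and is zero elsewhere. Both $t$ and $b$ can be read from the point, since $\gamma(t,0)$ is its only nonzero coordinate whose second components all vanish.

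The strings over $\Sigma$ of lengths $0,\dots,d-1$ form a $K$-ary tree. Give each node $v$ a *shift* $r_v\in\Sigma$. The *path* of an address $t$ consists of its $d$ proper prefixes, and its *pointer* is the slot
$$\pi(t)=(r_\emptyset,\ r_{t_1},\ r_{t_1t_2},\ \dots,\ r_{t_1\cdots t_{d-1}}).$$

**Lemma 2** *For any shifts and any signs $(\alpha_t)_{t\in\Sigma^d}$, there is a vector $w$ such that, for all $t$ and $b$, the product $w\cdot x(t,b)$ is nonzero and has sign $\alpha_t\,b(\pi(t))$.*

**Proof:** Set $r_v=0$ for strings $v$ of integer vectors that are not nodes of the tree. Given a coordinate $((l_i,\eta_i))_{i=1}^d$, define successively
$$\hat t_i=l_i-r_{\hat t_1\cdots\hat t_{i-1}},\qquad \operatorname{score}_i=\eta_i-2\,r_{\hat t_1\cdots\hat t_{i-1}}\cdot l_i .$$
List the coordinates in increasing lexicographic order of their score vectors, breaking ties arbitrarily. Give the $j$th coordinate weight $2^{-j}\alpha_{\hat t}$, where $\alpha_{\hat t}=1$ if $\hat t$ is not an address. Each weight exceeds in absolute value the total of all later ones. So the first nonzero coordinate of a point determines its label.

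Fix $t$. The coordinate $\gamma(t,\pi(t))$ has $\hat t=t$. Take any other slot $u$, and let $i$ be the first index with $u_i\ne\pi(t)_i$. Before index $i$, the coordinates $\gamma(t,u)$ and $\gamma(t,\pi(t))$ have the same scores and the same decoded prefix $t_1\cdots t_{i-1}$. At index $i$, both therefore use the shift $r=\pi(t)_i$, and their scores differ by
$$\big(\|u_i\|^2-2r\cdot(t_i+u_i)\big)-\big(\|r\|^2-2r\cdot(t_i+r)\big)=\|u_i-r\|^2>0 .$$
Thus $\gamma(t,\pi(t))$ is the first nonzero coordinate of $x(t,b)$. ∎

### 4.2 The family, and an unlabeled-first algorithm

Fix a partition of the addresses into $k$ equal groups, and let $g(t)$ be the group of $t$. By (2), each group has at least two addresses.

A distribution $D_{\pi,a}$ is specified by the shifts and by signs $(a_t)_{t\in\Sigma^d}$. To draw a pair, first choose a uniform hidden state $(j,\beta)\in\{1,\dots,k\}\times\{\pm1\}$. Then draw two independent points $x(t,b)$, each with $t$ uniform in group $j$ and $b$ uniform subject to $a_tb(\pi(t))=\beta$.

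For $\sigma\in\{\pm1\}^k$, the target is
$$c_\sigma(x(t,b))=\sigma_{g(t)}\,a_t\,b(\pi(t)).$$
It is a linear separator by Lemma 2, and it gives both points of a pair the label $\sigma_j\beta$. The family consists of all instances $(D_{\pi,a},c_\sigma)$. When $k=1$, the two points are independent given the label, as in [3, Theorem 4].

**Proof of Theorem 3(i) and (ii):** A fully compatible separator is constant on the points of each hidden state. The points of $(j,+1)$ are the negatives of those of $(j,-1)$, so these two states receive opposite labels. The separator therefore agrees on the support with some $c_\sigma$. This proves (i).

For (ii), fix an address $t^*_j$ in each group $j$. For every other address $t$ in that group and every pair of slots $(u,u')$, run the following test. Wait for $L=\lceil\log(600n^3)\rceil$ unlabeled pairs of the form $(x(t_j^*,b),x(t,b'))$, and check whether $b(u)b'(u')$ has the same value on all of them. The tests are run one after another.

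If $(u,u')=(\pi(t_j^*),\pi(t))$, this product always equals $a_{t_j^*}a_t$. Otherwise it is a uniform sign, and the test passes with probability $2^{1-L}$. There are at most $n^3$ tests, so the probability that any wrong pair of slots passes is at most $1/300$.

An example has the awaited addresses with probability $k/N^2\ge n^{-2}$. By Markov's inequality, $300n^5L$ examples complete all tests except with probability $1/300$. The learner then knows $\pi(t)$ and $a_{t^*_{g(t)}}a_t$ for every $t$.

A labeled example from group $j$ now reveals $\sigma_ja_{t_j^*}$, which determines the target on that group. With $\lceil k\ln(300k)\rceil$ labels, every group is seen except with probability $1/300$. The memory used is $N(\log N+1)+O(k+\log n)=O(n)$ bits. ∎

### 4.3 The labeled sample does not locate the pointers

From now on, choose the shifts, $a$ and $\sigma$ independently and uniformly. Each pointer $\pi(t)$ is then uniform over the $N$ slots. Consider a labeled sample of $m\le N/K^5$ pairs. We first describe it in a more convenient form.

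Put $\alpha_t=\sigma_{g(t)}a_t$. Then $\alpha$ is uniform and independent of $(\pi,\sigma)$. The $2m$ addresses $t^1,\dots,t^{2m}$ and the $m$ labels are independent of $(\pi,a,\sigma)$, because each label $\sigma_j\beta$ contains a fresh uniform sign.

Multiply each observed row by its label, and call the results $z^1,\dots,z^{2m}$. Given the instance, the addresses and the labels, these rows are independent, and $z^i$ is uniform subject to $z^i(\pi(t^i))=\alpha_{t^i}$.

For each address $t$, let $Z_t$ be the first of these rows with address $t$. If there is none, draw $Z_t$ uniformly subject to $Z_t(\pi(t))=\alpha_t$. Call an index $i$ a *repeat* if its address has occurred earlier. For each repeat, let $\Delta^i$ be the entrywise product of $z^i$ and $Z_{t^i}$. Finally, let $V$ consist of the addresses, the labels, and the rows $\Delta^i$. The following properties hold.

- **(P1)** The labeled sample is a function of $(Z,V)$, and $a_t=\sigma_{g(t)}Z_t(\pi(t))$.
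- **(P2)** Given $\pi$, the addresses and the labels, the rows $\Delta^i$ are independent and uniform subject to $\Delta^i(\pi(t^i))=1$.
- **(P3)** The $N\times N$ sign matrix $Z$ is uniform, and $Z$, $\sigma$ and $(\pi,V)$ are mutually independent.

To see (P3), condition on $\pi$, $\sigma$, the addresses and the labels. The constrained entries of $Z$ are the independent uniform signs $\alpha_t$, so $Z$ is uniform. The law in (P2) is unchanged by further conditioning on $Z$ and $\sigma$.

All the information about $\pi$ thus comes from the repeats. These are plentiful once $m\gg\sqrt N$, and they all bear on the same shifts near the root. To control their combined effect, we show that two choices of shifts rarely share many pointers.

**Lemma 3** *Fix an address $t$. Suppose that $\pi$ and $\pi'$ have the same shifts on the path of $t$, and independent uniform shifts elsewhere. Then the set $A=\{t':\pi(t')=\pi'(t')\}$ satisfies*
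$$\mathbf E\exp\!\Big(\frac{|A|}{4dK}\Big)\le2 .$$

**Proof:** Put $\theta=1/(4d)$. Call a node *open* if its two shifts agree. Nodes on the path of $t$ are open, and the others are open independently with probability $1/K$.

Say that a node of length $d-i$ has height $i$. Let $Y_v$ count the nodes of height 1 that can be reached by descending from $v$ through open nodes only, including both endpoints. Each node of height 1 is a prefix of $K$ addresses, so $|A|=KY_\emptyset$.

Set $\psi_0=\theta$. For $1\le i\le d-1$, set $\psi_i=K\ln\mathbf Ee^{\theta Y_v}$, where $v$ has height $i$ and lies off the path of $t$. Conditioning on whether $v$ is open gives
$$\psi_i=K\ln\Big(1+\frac{e^{\psi_{i-1}}-1}{K}\Big)\le e^{\psi_{i-1}}-1 .$$
Since $e^x-1\le x+x^2$ on $[0,1]$, induction gives $\psi_i\le\theta+4i\theta^2\le2\theta$.

Now $Y_\emptyset$ equals 1 plus the independent contributions of the subtrees hanging off the path of $t$. There are $K-1$ of these at each height $1,\dots,d-1$. Hence $\ln\mathbf Ee^{\theta Y_\emptyset}\le\theta+2\theta(d-1)\le\frac12$. ∎

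Write $P_V(t,u)=\Pr[\pi(t)=u\mid V]$ for the posterior law of a pointer.

**Lemma 4** *With probability at least $1-3/K$, every address $t$ satisfies $P_V(t,\pi(t))\le K^3/N$.*

**Proof:** Given the addresses, let $Q$ be the law under which the rows $\Delta^i$ are independent and uniform. By (P2), their true law given $\pi$ has density
$$W(\pi,\Delta)=\prod_{i\text{ a repeat}}2\cdot\mathbf 1\big[\Delta^i(\pi(t^i))=1\big]$$
with respect to $Q$. Averaging over a fresh choice of shifts $\pi'$, define
$$\Lambda=\mathbf E_{\pi'}W(\pi',\Delta),\qquad\Lambda_{t,u}=\mathbf E_{\pi'}[W(\pi',\Delta)\mid\pi'(t)=u].$$
Bayes' rule gives $P_V(t,u)=\Lambda_{t,u}/(N\Lambda)$. Since $\Lambda$ is the density of $\Delta$ given the addresses,
$$\Pr[\Lambda<1/K]=\mathbf E\,\mathbf E_Q\big[\Lambda\cdot\mathbf 1[\Lambda<1/K]\big]\le1/K. \tag{3}$$

To bound the numerator, fix $t$. Let $\pi_0,\dots,\pi_d$ share uniform shifts on the path of $t$ and have independent uniform shifts elsewhere. Letting $\pi_0$ play the role of the true $\pi$ and expanding the power, we get
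$$\mathbf E\big[\Lambda_{t,\pi(t)}^{\,d}\big]=\mathbf E\ \mathbf E_Q\prod_{e=0}^dW(\pi_e,\Delta).$$
The outer expectation on the right is over $\pi_0,\dots,\pi_d$ and, independently, the sample's addresses.

The inner expectation factors over the repeats. A repeat $i$ contributes $2^{d+1-c}$, where $c$ is the number of distinct slots among $\pi_0(t^i),\dots,\pi_d(t^i)$. Let $A_{ef}$ be the set of addresses at which $\pi_e$ and $\pi_f$ agree, and let $A=\bigcup_{e<f}A_{ef}$. The contribution is $1$ if $t^i\notin A$, and at most $2^d\le K$ otherwise. So the inner expectation is at most $K^{|\{i\,:\,t^i\in A\}|}$.

The $m$ pairs are independent, and each of the two addresses in a pair is uniform. Averaging over the addresses therefore gives at most
$$\Big(1+\frac{2K^2|A|}N\Big)^m\le\exp\Big(\frac{2}{K^3}\sum_{e<f}|A_{ef}|\Big).$$
There are at most $d^2$ sets $A_{ef}$, all with the same law. Convexity, the inequality $2d^2/K^3\le1/(4dK)$, and Lemma 3 now yield
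$$\mathbf E\big[\Lambda_{t,\pi(t)}^{\,d}\big]\le\mathbf E\exp\Big(\frac{2d^2|A_{01}|}{K^3}\Big)\le2 .$$

By Markov's inequality, $\Pr[\Lambda_{t,\pi(t)}>K^2]\le2/K^{2d}=2/N^2$. Take a union bound over the $N$ addresses and combine it with (3). The total failure probability is at most $2/N+1/K\le3/K$. ∎

### 4.4 The lower bound

**Proof of Theorem 3(iii):** By (2), the learner has $m\le N/K^5$ labels and a summary $T$ of $s\le kN/K^5$ bits. We give its second phase all of $T$, $\pi$, $a$ and $V$. This includes everything it is entitled to, since $(\pi,a)$ determines $D$.

Order the entries of $Z$ arbitrarily. For each value $v$ of $V$, define
$$J_v(t,u)=I\big(Z_t(u);\,T\ \big|\ \text{the earlier entries of }Z,\ V=v\big).$$
These numbers are nonnegative, and $\sum_{t,u}J_v(t,u)\le s$ by the chain rule.

Now fix values of $\pi$ and $V$. The information quantities in this paragraph are conditional on these values. By (P1) and (P3), the law of $(Z,T)$ depends only on $V$, and $\sigma$ is uniform and independent of $(Z,T)$. Recall that $\alpha_t=Z_t(\pi(t))$ and $a_t=\sigma_{g(t)}\alpha_t$. Since $\alpha$ is uniform, $a$ is independent of $\sigma$. Therefore
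$$I(\sigma;T,a)=I(\sigma;T\mid a)\le I(\sigma,a;T)=I(\sigma,\alpha;T)=I(\alpha;T).$$
By Lemma 1(a), the last quantity is at most
$$J(\pi,V):=\sum_tJ_V(t,\pi(t)).$$

The hypothesis $h$ gives a randomized guess of $\sigma$. To guess $\sigma_j$, draw a uniform address $t$ in group $j$ and a uniform row $b$, and output $h(x(t,b))\,a_t\,b(\pi(t))$. The expected fraction of wrong guesses is exactly $\operatorname{err}(h)$. So Lemma 1(b) implies
$$\mathbf E[\operatorname{err}(h)\mid\pi,V]\ge\frac12-\sqrt{\frac{J(\pi,V)}{2k}} . \tag{4}$$

Let $G$ be the event of Lemma 4, which is determined by $(\pi,V)$. Then
$$\mathbf E[\mathbf 1_G\,J(\pi,V)]\le\mathbf E\sum_{t,u}P_V(t,u)\,\mathbf 1\Big[P_V(t,u)\le\frac{K^3}N\Big]\,J_V(t,u)\le\frac{K^3s}N\le\frac k{K^2}.$$
Use (4) on $G$, and the bound $\operatorname{err}(h)\ge0$ elsewhere. By concavity of the square root,
$$\mathbf E[\operatorname{err}(h)]\ge\frac12\Big(1-\frac3K\Big)-\sqrt{\frac{1}{2K^2}}\ge\frac12-\frac3K .$$
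Since $K\to\infty$ with $n$, the proof is complete. ∎

For example, take $k\approx\sqrt n$. If the unlabeled data comes first, about $\sqrt n\log n$ labels and $O(n)$ bits identify the target exactly. If the labeled data comes first, then even $n^{0.99}$ labels and $n^{1.49}$ bits give no constant advantage over guessing, however much unlabeled data follows. In particular, no method succeeds with that many labels if it replaces them by an initial predictor of $n\operatorname{polylog}n$ bits before bootstrapping.

## 5 When neither order suffices

**Theorem 4** *For $n$ and $k$ as in Theorem 3, there is a family of instances in $\mathbb R^{2n}$ with the following properties.*

*(i) A streaming learner with memory $O(n)$ that reads labeled, then unlabeled, then labeled examples has error zero with probability at least $0.9$. It uses $O(k\log(2k)+\log n\log\log n)$ labels and $\operatorname{poly}(n)$ unlabeled examples.*

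*(ii) Every two-phase learner, in either order, with at most $n/\lambda$ labels and a summary of at most $kn/\lambda$ bits has expected error at least $\frac1{16}-o(1)$ on some instance.*

**Proof:** Place an instance of Theorem 2, with $\ell=\lceil\log n\rceil$, on the first $n$ coordinates, and an instance of Theorem 3 on the last $n$. Mix the two distributions equally and concatenate the weight vectors.

For (i), learn the key in the first phase. In the second, find the table row and run the tests of Section 4.2. In the third, learn the signs of the groups. Increasing each sample size by a constant factor ensures, with probability at least $0.95$, that both halves receive enough examples.

For (ii), fixing the instance on one half turns a two-phase learner for the mixture into one for the other half. The new learner has the same order and resources, and at most twice the error. For an unlabeled-first learner, Theorem 2 gives error at least $\frac18-o(1)$ on the first half, since $s/p+2m\le 3n/\lambda$. For a labeled-first learner, Theorem 3 gives error at least $\frac12-o(1)$ on the second half. ∎

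## 6 Conclusions

For linear separators learned from pairs, the two strategies contrasted in [3] are incomparable once memory is counted. In the worst case, reversing the order requires either nearly the memory needed to store the data that arrives too early, or nearly the number of labels needed to learn without unlabeled data.

Our families are specially constructed, and the weights in Lemma 2 span an exponential range. It would be interesting to know whether Theorem 3 holds with an inverse-polynomial margin, and whether $\lambda$ can be made polylogarithmic. Theorem 4 shows that three phases can be more powerful than two. We do not know whether every further alternation helps.
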